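\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assump}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{claim}{Claim}

\title{\bf Double robustness of small area predictors of causal effects: counterexamples, a correction and short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy evaluation often calls for treatment effects in areas where few outcomes are observed. Ranjbar, Salvati and Pacini estimate them by applying inverse propensity weights to predicted outcomes. Their main theorem asserts almost sure consistency when either the propensity model or the prediction model is correct. Both halves of this assertion are false under the stated hypotheses, so it has no proof at full strength. We give explicit counterexamples and short proofs of what can be retained. The conclusion holds under the fixed-weight premise on which the original argument relies, and we prove this from one variance bound, citing no limit theorem. For a confounded population we find the exact limit of the estimator. The same computation gives both halves of the theorem for the classical augmented estimator, provided that the area sample size tends to infinity, however slowly. No estimator can dispense with this proviso.
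\end{abstract}

\noindent{\it Keywords:} small area estimation, inverse propensity weighting, imputation, double robustness, strong consistency.

\section{Introduction}\label{sec:intro}

A policy may work well in one region and poorly in another. Registers often record covariates and treatment for every resident, while the outcome is known only for a small survey sample. Small area estimation fills this gap by predicting the missing outcomes. Anyone who acts on the resulting estimates needs to know which of the underlying models must be right.

\citet{RSP}, henceforth RSP, insert such predictions into the normalised inverse propensity weighting estimator. Their Theorem~1 states that one correct model out of two is enough. Their proof splits the estimator into weighted averages, discards the contribution of the sample, and invokes an external strong law for weighted averages. We refer throughout to the arXiv text.

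Earlier work gives reason for doubt. In a semi-supervised setting, \citet{CAC} remark that naive imputation followed by weighting needs both models, and they construct a robust alternative. \citet{IS} state in their introduction that model-based methods, including that of RSP, lack double robustness. The observation that the property fails is therefore not ours. \citet{Reluga} combine imputation with augmented weighting, while \citet{LZJ} use empirical best prediction and obtain a non-degenerate limiting error for bounded area samples. We know of no other proof of the theorem of RSP, and of no earlier explicit counterexample to it.

This paper settles what is true in that theorem. Theorem~\ref{th:fixed} is a short, self-contained proof of its conclusion under the premise that the original argument uses. Theorem~\ref{th:limit} gives the limit without that premise, and Proposition~\ref{pr:counter} deduces that both halves of the printed statement fail. Theorem~\ref{th:dr} recovers both halves for a corrected estimator.

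The tools are classical. The proof of Theorem~\ref{th:fixed} combines the subsequence of squares with the monotonicity argument of \citet{E81,E83}; see also \citet{JOP} for weighted strong laws. The corrected estimator is the augmented estimator of \citet{CSW} and \citet{RRZ}, in the normalised form discussed by \citet{RSLR}, and the product form of its bias is well known. \citet{CD} study estimators of this type in the semi-supervised setting.

Section~\ref{sec:notation} fixes the framework, Section~\ref{sec:est} contains the results, and Section~\ref{sec:concl} concludes. The three theorems are proved in the Supplementary Material below.

\section{Notation and assumptions}\label{sec:notation}

We work in a single area and omit its index. All probabilities are conditional on the area, including its random effects. The area population is $U=\{1,\dots,N\}$, the sample $s\subseteq U$ has size $n$, and $r=U\setminus s$. Limits are almost sure and taken as $N\to\infty$.

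Unit $i$ has covariates $X_i$, a treatment $W_i\in\{0,1\}$ and potential outcomes $Y_i^0,Y_i^1$. We observe $(X_i,W_i)$ on $U$ and the outcome $Y_i$ on $s$. The target is
\[
\tau=E[Y^1]-E[Y^0].
\]
Write $e(x)=\Pr(W=1\mid X=x)$ and $\mu_w(x)=E[Y^w\mid X=x]$. For any score $q$, put $q_1=q$ and $q_0=1-q$. The causal assumptions are those of RSP, which follow \citet{RR}.

\begin{assump}[Stable unit treatment value]\label{as1}
$Y_i=W_iY_i^1+(1-W_i)Y_i^0$.
\end{assump}

\begin{assump}[Unconfoundedness]\label{as2}
$W_i$ is independent of $(Y_i^0,Y_i^1)$ given $X_i$.
\end{assump}

\begin{assump}[Common support]\label{as3}
$c\le e(X_i)\le 1-c$ for some $c>0$.
\end{assump}

RSP state the last assumption as $0<e<1$, and specify just before their theorem that the scores stay away from the endpoints.

\section{Small area estimators and their double robust properties}\label{sec:est}

Let $\hat e$ be the fitted propensity score, $\hat Y_i$ the predicted outcome, and $R_i=Y_i-\hat Y_i$ the residual. For $w=0,1$ put
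\[
a_{wi}=\frac{\one\{W_i=w\}}{\hat e_w(X_i)},\qquad A_w=\sum_{i\in U}a_{wi}.
\]
The estimator of RSP is
\begin{equation}\label{eq:est}
\hat\tau=\hat\theta_1-\hat\theta_0,\qquad
\hat\theta_w=\frac1{A_w}\Big(\sum_{i\in s}a_{wi}Y_i+\sum_{i\in r}a_{wi}\hat Y_i\Big).
\end{equation}
Their regularity conditions are:
\begin{itemize}
\item[(a)] $A_1\to\infty$ and $a_{1i}/A_1\to0$;
\item[(b)] $A_0\to\infty$ and $a_{0i}/A_0\to0$;
\item[(c)] all weights are at most a constant $C$;
\item[(d)] $\var(Y_i)<\infty$ and $\var(R_i)<\infty$.
\end{itemize}

\begin{claim}[RSP, Theorem 1]
Given Assumptions \ref{as1}--\ref{as3} and (a)--(d), $\hat\tau\to\tau$ almost surely in each of two cases: (i) the propensity model is correct; (ii) the prediction model is correct.
\end{claim}

Define the weighted population mean, the weighted sample mean and the sample's share of the weight by
\[
M_w(Z)=\frac{\sum_{U}a_{wi}Z_i}{A_w},\qquad
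M_w^s(Z)=\frac{\sum_{s}a_{wi}Z_i}{\sum_s a_{wi}},\qquad
\lambda_w=\frac{\sum_s a_{wi}}{A_w},
\]
with $0/0=0$. Substituting $\hat Y_i=Y_i-R_i$ and $a_{wi}Y_i=a_{wi}Y_i^w$ in \eqref{eq:est} gives the decomposition that RSP also use:
\begin{equation}\label{eq:dec}
\hat\theta_w=M_w(Y^w)-M_w(R)+\lambda_wM_w^s(R).
\end{equation}

\subsection{Consistency with fixed weights}\label{sec:fixed}

The argument of RSP treats the weights as deterministic, the averaged variables as independent and identically distributed, and the sample as negligible. None of this appears in the Claim. We state the first two premises in a slightly weaker form:
\begin{itemize}
\item[(F)] The weights are non-random, and neither they nor the residuals change with $N$. Each of the sequences $(Y_i^1)$, $(Y_i^0)$ and $(R_i)$ is pairwise independent and identically distributed.
\end{itemize}

\begin{theo}\label{th:fixed}
Let Assumption \ref{as1}, (a)--(d) and (F) hold. Suppose that either
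\begin{itemize}
\item[(1)] $\lambda_0,\lambda_1\to0$, the samples being otherwise arbitrary; or
\item[(2)] $s=S\cap U$ for a fixed set $S$, and $\lambda_0,\lambda_1$ have a common limit $f>0$.
\end{itemize}
Then $\hat\tau\to\tau$ almost surely.
\end{theo}

The proof is in Section~\ref{S:fixed}. Case (1) is the negligible sample of RSP. Case (2) covers Bernoulli sampling independent of the population, after conditioning on $S$.

Theorem~\ref{th:fixed} needs \emph{neither} model to be correct, which shows how strong (F) is. Fixing the weights fixes the treatments. Condition (F) then says that treated and control units have the same distribution of each potential outcome, and the same mean prediction error. Assumptions \ref{as1}--\ref{as3} imply neither property.

\subsection{The limit in a confounded population}\label{sec:limit}

We now replace (F) by the usual superpopulation framework, which allows confounding and gives a meaning to the word ``correct''. Predictions have the form $\hat Y_i=\hat m_{W_i}(X_i)$.
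\begin{itemize}
\item[(P)] The vectors $(X_i,W_i,Y_i^0,Y_i^1)$ are independent and identically distributed. The sample is $s=S\cap U$, where the finite or infinite set $S$ is independent of these vectors, and $n/N\to f\in[0,1]$.
\item[(L)] There are non-random functions $p,m_0,m_1$, with $c\le p\le1-c$ and $E[m_w(X)^2]<\infty$, such that the average of
\[
(\hat e-p)^2(X_i)+(\hat m_0-m_0)^2(X_i)+(\hat m_1-m_1)^2(X_i)
\]
tends to zero over $U$ and, if $S$ is infinite, over $s$.
\end{itemize}
For example, (L) holds for logistic and linear fits with bounded covariates whose coefficients converge to constants. The fits may use the sample itself and data from other areas. The propensity model is \emph{correct} if $p=e$, and the prediction model is \emph{correct} if $m_w=\mu_w$ for both $w$.

We suppress the argument $X$ inside expectations and put
\[
h_w=\frac{e_w/p_w}{E[e_w/p_w]}.
\]
Thus $h_w=1$ when the propensity model is correct.

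\begin{theo}\label{th:limit}
Let Assumptions \ref{as1}--\ref{as3}, (a)--(d), (P) and (L) hold. Then $\hat\tau\to\tau+B_1-B_0$ almost surely, where
\begin{equation}\label{eq:B}
B_w=E[(h_w-1)\mu_w]-(1-f)\,E[h_w(\mu_w-m_w)].
\end{equation}
Hence $\hat\tau$ is consistent if and only if $B_1=B_0$. This holds when both models are correct.
\end{theo}

The proof is in Section~\ref{S:limit}. A correct model removes only one of the two terms in \eqref{eq:B}. The original proof loses the first term when it takes the limit of $M_w(Y^w)$ to be $E[Y^w]$. It loses the second when it assigns the same limit to $M_1(R)$ and $M_0(R)$. Both terms matter, even in a population that follows the linear and logistic models of RSP.

\begin{prop}\label{pr:counter}
Part (i) of the Claim fails for every $f<1$, and part (ii) fails for every $f$.
\end{prop}

\begin{proof}
Take (P) with $S$ infinite and
\begin{equation}\label{eq:ex}
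X\sim\operatorname{Bernoulli}(\tfrac12),\qquad e(X)=\tfrac14+\tfrac12X,\qquad Y^w=X+w\tau+\varepsilon,
\end{equation}
where $\varepsilon$ is standard normal and independent of $(X,W)$. Set $\tau=0$. Assumptions \ref{as1}--\ref{as3} hold, $E[X\mid W=1]=3/4$ and $E[X\mid W=0]=1/4$.

Fit the scores by logistic regression on $U$, truncated to $[1/20,19/20]$, and fit the outcomes by least squares on $s$. Use zero coefficients while a fit is undefined. The non-zero weights lie in $[1,20]$, which gives (a)--(c). For each $N$ the predictions are linear in the outcomes, with finitely many possible coefficients, which gives (d). In both cases below the fits are continuous functions of sample moments near their limits, which gives (L).

(i) Regress $W$ on $(1,X)$ and $Y$ on $(1,W)$. The propensity model is saturated, so $p=e$, while $m_1=3/4$ and $m_0=1/4$. Then $B_1=-B_0=(1-f)/4$, and $\hat\tau\to(1-f)/2\ne\tau$.

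(ii) Regress $W$ on a constant and $Y$ on $(1,X,W)$. Now $m_w=\mu_w$, while $p=1/2$ and $h_w=2e_w$. Then $B_1=-B_0=1/4$, and $\hat\tau\to1/2\ne\tau$.
\end{proof}

In these examples the wrong model omits the confounder. Section~\ref{S:more} gives examples in which both models contain it.

\subsection{A double robust estimator}\label{sec:dr}

Equation \eqref{eq:dec} can be written as $\hat\theta_w=M_w(\hat m_w)+\lambda_wM_w^s(R)$. Two changes repair it: average the predictions without weights, and remove the factor $\lambda_w$. The result is the augmented estimator
\begin{equation}\label{eq:dr}
\tilde\tau=\tilde\theta_1-\tilde\theta_0,\qquad
\tilde\theta_w=\frac1N\sum_{i\in U}\hat m_w(X_i)+M_w^s(R).
\end{equation}
It uses the same data and the same fits as \eqref{eq:est}. It differs from the augmented estimator in the supplement of RSP, which divides the weighted sum of sample residuals by $N$.

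\begin{theo}\label{th:dr}
Let the hypotheses of Theorem \ref{th:limit} hold, and let $n\to\infty$. Then $\tilde\tau\to\tau+D_1-D_0$ almost surely, where
\[
D_w=E[(h_w-1)(\mu_w-m_w)].
\]
In particular, $\tilde\tau\to\tau$ almost surely
\begin{itemize}
\item[(i)] if the propensity model is correct, whatever the prediction model;
\item[(ii)] if the prediction model is correct, whatever the propensity model.
\end{itemize}
\end{theo}

The proof is in Section~\ref{S:limit}. Suppose that the fits are calibrated so that $M_w^s(R)=0$ and $M_w(\hat m_w)=N^{-1}\sum_U\hat m_w(X_i)$ for both $w$. Then $\hat\tau=\tilde\tau$, so Theorem~\ref{th:dr} also applies to the unchanged formula \eqref{eq:est}. \citet{CAC} use a related calibration of the residuals.

Theorem~\ref{th:dr} allows $f=0$ and imposes no rate on $n$. A standard likelihood ratio argument shows that some growth of $n$ is necessary.

\begin{prop}\label{pr:bounded}
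In the model \eqref{eq:ex}, let (P) hold with a fixed finite $S$, and let everything except $\tau$ be known. Allow also independent data from other areas whose distribution does not depend on this area's $\tau$. Then any sequence of estimators converges almost surely to $\tau$ for at most one value of $\tau$.
\end{prop}

\begin{proof}
Let $P_\tau$ be the joint law of everything observed, for all $N$ together. Its density with respect to $P_0$ is $\exp\{\tau\sum_{i\in S}W_i(Y_i-X_i-\tau/2)\}$, which is positive and finite. So all the $P_\tau$ have the same null sets. A sequence that converges to $\tau$ almost surely under $P_\tau$ therefore converges to that same number under every $P_{\tau'}$.
\end{proof}

With a bounded area sample, part (i) of the Claim thus fails for every estimator. This includes the mixed model and M-quantile versions of \eqref{eq:est} proposed by RSP.

\section{Conclusion}\label{sec:concl}

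The theorem of RSP is false as stated. Its conclusion has an elementary proof under (F), but that premise excludes confounding. In a confounded population the errors of the two models enter the limit of \eqref{eq:est} as a sum, so in general both models are needed. They enter the limit of \eqref{eq:dr} as a product, so one is enough. These results concern limits only. They do not contradict the gains in mean squared error that RSP report in simulations, and the residual correction in \eqref{eq:dr} may be noisy when $n$ is small.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{th:fixed}}\label{S:fixed}

\begin{proof}
Fix $w$. We first show that
\begin{equation}\label{eq:wl}
M_w(Z)\to E[Z]
\end{equation}
whenever the $Z_i$ are pairwise independent and identically distributed with finite variance. By taking positive and negative parts, assume $Z_i\ge0$. Write $T(N)=\sum_{i\le N}a_{wi}Z_i$ and $A(N)=\sum_{i\le N}a_{wi}$. Since $a_{wi}^2\le Ca_{wi}$,
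\[
\var\{T(N)/A(N)\}\le C\var(Z)/A(N).
\]
Let $N_k$ be the first $N$ with $A(N)\ge k^2$, so that $k^2\le A(N_k)\le k^2+C$. The series $\sum_k\{T(N_k)/A(N_k)-E[Z]\}^2$ has finite expectation, so its terms tend to zero almost surely. For $N_k\le N<N_{k+1}$,
\[
\frac{T(N_k)}{A(N_{k+1})}\le\frac{T(N)}{A(N)}\le\frac{T(N_{k+1})}{A(N_k)}.
\]
As $A(N_{k+1})/A(N_k)\to1$, this proves \eqref{eq:wl}.

Some unit has $a_{wi}>0$ and hence $Y_i=Y_i^w$, so $Y^w$ has finite variance by (d). By \eqref{eq:wl}, the first two terms of \eqref{eq:dec} together tend to $E[Y^w]-E[R]$. In case (1), for every integer $K>0$,
\[
|\lambda_wM_w^s(R)|\le K\lambda_w+M_w(|R|\one\{|R|>K\})\to E[|R|\one\{|R|>K\}].
\]
Letting $K\to\infty$ shows that the third term tends to $0$. In case (2) it tends to $fE[R]$, by \eqref{eq:wl} for the weights $a_{wi}\one\{i\in S\}$, whose sum diverges. In either case the limit of $\hat\theta_w-E[Y^w]$ does not depend on $w$, so it cancels in $\hat\theta_1-\hat\theta_0$.
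\end{proof}

\section{Proof of Theorems \ref{th:limit} and \ref{th:dr}}\label{S:limit}

The only limit theorem used is Kolmogorov's: averages of independent, identically distributed, integrable variables converge almost surely to their mean.

\begin{proof}
Condition on $S$, fix $w$, and put $\alpha_i=\one\{W_i=w\}/p_w(X_i)$. By Assumptions \ref{as1}--\ref{as3} and (d), $cE[(Y^w)^2]\le E[Y^2]<\infty$, and
\begin{equation}\label{eq:cond}
E[\alpha\mid X]=e_w/p_w,\qquad E[\alpha Y\mid X]=(e_w/p_w)\mu_w.
\end{equation}

Let $V$ be $U$ or, if $S$ is infinite, $s$. Write $\|\cdot\|$ for the root mean square over $V$. Since $|a_{wi}-\alpha_i|\le(C/c)|\hat e-p|(X_i)$, condition (L) gives $\|a_w-\alpha\|\to0$. Let $Z_i$ be a fixed square integrable function of unit $i$, and suppose that $\|\hat Z-Z\|\to0$. The Cauchy--Schwarz inequality gives
\[
\frac1{|V|}\sum_{V}|a_{wi}\hat Z_i-\alpha_iZ_i|\le C\|\hat Z-Z\|+\|a_w-\alpha\|\,\|Z\|\to0,
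\]
because $\|Z\|^2\to E[Z^2]$. Hence $|V|^{-1}\sum_Va_{wi}\hat Z_i\to E[\alpha Z]$.

Apply this with $\hat Z=1$, $Y$ and $Y-\hat m_w(X)$, take ratios, and use \eqref{eq:cond}. With $\delta_w=E[h_w(\mu_w-m_w)]$ we obtain
\[
M_w(Y^w)\to E[h_w\mu_w],\qquad M_w(R)\to\delta_w,
\]
and, if $S$ is infinite, $M_w^s(R)\to\delta_w$ and $\lambda_w\to f$. If $S$ is finite, then $f=0$ and, with the norm taken over $U$,
\[
|\lambda_wM_w^s(R)|\le C\,(N/A_w)\,(n/N)^{1/2}\,\|Y-\hat m_w\|\to0.
\]
In both cases \eqref{eq:dec} yields
\[
\hat\theta_w\to E[h_w\mu_w]-(1-f)\delta_w=E[Y^w]+B_w,
\]
which is Theorem~\ref{th:limit}. Finally, $N^{-1}\sum_U\hat m_w(X_i)\to E[m_w]$ by (L). So for infinite $S$, \eqref{eq:dr} yields
\[
\tilde\theta_w\to E[m_w]+\delta_w=E[Y^w]+D_w,
\]
which is Theorem~\ref{th:dr}.
\end{proof}

\section{Counterexamples with the confounder in both models}\label{S:more}

Let $X$ be uniform on $\{-1,0,1\}$, and list functions of $X$ by their three values. Regress $W$ on $(1,X)$ and $Y$ on $(1,X,W)$, with the sampling, errors and fitting conventions of Proposition~\ref{pr:counter}. The logistic coefficients converge to the solution of the population score equations, because the average log-likelihoods are concave and converge pointwise to a strictly concave function with that maximiser. In both examples $\tau=0$.

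(i) Take $e=(1/2,2/3,4/5)$ and $Y^0=Y^1=X^2+\varepsilon$. The logit of $e$ is $(1+X)\log2$, so the propensity model is correct. Let $\ell$ be the linear projection of $W$ on $(1,X)$. The fitted coefficient of $W$ tends to
\[
\gamma=\frac{E[(W-\ell)X^2]}{E[(W-\ell)^2]}.
\]
Since $E[X]=E[X^3]=0$, the numerator equals $\cov(e(X),X^2)=-1/270$. As $m_1-m_0=\gamma$, Theorem~\ref{th:limit} gives $\hat\tau\to(1-f)\gamma$, which is negative for $f<1$.

(ii) Take $e=(3/8,1/4,7/8)$ and $Y^0=Y^1=X+\varepsilon$, so the prediction model is correct. The limiting score is $p=(1/4,1/2,3/4)$: its logit is $X\log3$, and $e-p=(1,-2,1)/8$ is orthogonal to $1$ and $X$. Then $e_1/p_1=(9,3,7)/6$ and $e_0/p_0=(5,9,3)/6$. Theorem~\ref{th:limit} gives
\[
\hat\tau\to E[h_1X]-E[h_0X]=-\frac2{19}+\frac2{17}=\frac4{323}\ne0.
\]

\end{document}
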